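# On the Price of Loyalty in Golf With Several Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

In a game of Dumitriu, Tetali and Winkler, a player repeatedly pays to advance one of $k$ Markov chains until some chain reaches its target. We ask by what factor the optimal expected cost can grow if the player may switch chains at most $s$ times. When moves cost at least 1 and expected hitting costs are at most $H$, the worst factor is $H^{\alpha+o(1)}$ for fixed $k$ and $s$, where $\alpha$ solves an extremal problem about sorting buffers. The exponent is $1/(s+2)$ for $k=2$ and $(1-1/k)^{s+1}$ for $s\le 2k/5$. It tends to $1/e$ when $s=k\to\infty$.

For two simple random walks on an $n$-vertex graph, we find the worst relative loss to within an absolute constant factor, for large $n$ and all $s\le\sqrt n$. In particular, the worst ratio has order $n^{3/(s+2)}$ for fixed $s$. For fixed $\varepsilon\le1$, the number of switches needed to guarantee a ratio of $1+\varepsilon$ has order $\varepsilon^{-1/2}\log n$.

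## 1 Introduction

Anyone who has kept two projects going at once knows that changing from one to the other is a nuisance. Advice which calls for frequent changes is likely to be ignored, however good it may be. It is therefore worth knowing how many of the changes are really needed.

Imagine that your safe is jammed and there are two locksmiths in town. The first offers three successive treatments, priced at \$1, \$10,000 and \$1,000,000. The second offers two, priced at \$100 and \$1,000,000. Each insists on doing his treatments in order. The million-dollar treatments always work, and each of the others works, independently, with probability $0.99$. What should you do?

If you buy the treatments in order of price, you change locksmiths at most twice and expect to pay \$4. If you may change only once, the best you can do is \$102.

This is an instance of the game solved by Dumitriu, Tetali and Winkler [5]. Several tokens sit on Markov chains, and a player pays to move them, one at a time, until one reaches its target. Each state has a *grade*, a form of the Gittins index [7], and it is optimal always to move a token of least grade. Their paper opens with a small graph on which this rule costs \$3, while a "loyal" player, who never changes tokens, pays \$4.

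How far can their theorem be improved in the direction of loyalty? That is, how close to the optimum can one always come with at most $s$ switches? We give examples, together with strategies which match them.

Suppose first that there are $k$ tokens, that moves cost at least 1, and that no expected hitting cost exceeds $H$. For fixed $k$ and $s$, the worst ratio is $H^{\alpha+o(1)}$, and $\alpha$ is given by a deterministic problem about colors passing through a buffer (Theorem 5.1). We solve that problem exactly when $k=2$ and when $s\le 2k/5$. We also show that $\alpha\to1/U(\beta)$ when $k\to\infty$ and $s/k\to\beta>0$. Here $U(\beta)$ is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $\beta$, so that $U(1)=e$. We have no closed form for the remaining pairs $(k,s)$.

On a graph with unit costs, the natural parameter is the number $n$ of vertices. With two tokens and a fixed number $s$ of switches, the worst ratio has order $n^{3/(s+2)}$. Theorem 9.1 follows this tradeoff, up to absolute constants, as far as $s=\sqrt n$. With many tokens and equally many switches, the exponent of $n$ approaches $2/e$ (Theorem 9.2).

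Earlier work is discussed in Section 6.

## 2 Systems, Games and Switches

As in [5], a *Markov system* is a finite Markov chain with a starting state, a different target state which is accessible from every state, and a positive cost for moving from each non-target state. A *game* consists of $k\ge2$ independent systems, each with a token on its starting state. The player, who sees all the tokens, repeatedly chooses one and pays for it to take a random step. Play stops when some token reaches its target.

A *switch* occurs when two consecutive moves are made by different tokens. Let $C_s$ be the least expected cost of a strategy which never makes more than $s$ switches, and let $\mu$ be the least expected cost with no restriction. Strategies may depend on the whole history, and we may take them to be deterministic.

A game has *range* $H$ if every move costs at least 1 and the expected cost of hitting the target, from any state of any system, is at most $H$. Put
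$$\rho_{k,s}(H)=\sup C_s/\mu,$$
the supremum being over $k$-token games of range $H$.

In a *graph game* the tokens perform simple random walks, at unit cost, on one connected simple graph with one target vertex $t$. Let $g_{k,s}(n)$ be the largest value of $C_s/\mu$ over graph games on at most $n$ vertices.

We will often use the commute time identity [3]: in a graph with $m$ edges, the expected time to go from $x$ to $y$ and back is $2m$ times the effective resistance between them. In particular, the hitting time from $x$ to $t$ is at most $n^2\operatorname{dist}(x,t)$, and a graph game has range $n^3$.

## 3 The Peak Grade

Suppose a player of a single system pays for his moves, may quit at any time, and receives a prize if he reaches the target. The *grade* of a state is the largest prize for which this game, started there, has value zero. It lies between the cost of the first move and the expected hitting cost.

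Let $Y_i$ be the largest grade that token $i$ would meet if it were run all the way to its target, and let $Z=\min_iY_i$. The $Y_i$ are independent, and in a game of range $H$ they lie in $[1,H]$. To *play a token up to $a$* is to keep moving it until it reaches either its target or a state of grade greater than $a$.

We need two facts from [5]. They are contained in Lemma 5.3 and the proof of Theorem 5.1 of that paper, and rest on an argument of Weber [16].

**Lemma 3.1** ([5]). *Playing token $i$ up to $a$ from its starting state reaches the target exactly when $Y_i\le a$, and has expected cost $\mathrm E[Y_i;\,Y_i\le a]$. Moreover, $\mu=\mathrm E[Z]$.*

A *plan* is a fixed list of instructions of the form "play token $i$ up to $a$," in which the bounds for each token are nondecreasing and the last bound is at least $H$. A plan with $r$ instructions makes at most $r-1$ switches.

By Lemma 3.1 and independence, an instruction which raises the bound of token $i$ from $a$ to $a'$ contributes to the expected cost exactly
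$$\mathrm E[Y_i;\,a<Y_i\le a']\prod_{l\ne i}\Pr[Y_l>a_l],\tag{1}$$
where $a_l$ is the current bound of token $l$, initially 0. Hence a plan costs $\mathrm E[Y_W]$, where $W$ is the token which ends the game.

It is convenient to list all pairs $(i,y)$ with $\Pr[Y_i=y]>0$ in increasing order of $y$, breaking ties arbitrarily. We call these pairs *entries*, and give $(i,y)$ the *weight*
$$-\ln\Pr[Y_i>y\mid Y_i\ge y]\in(0,\infty].$$
If an initial segment of the list has total weight $w$, then the probability that it contains none of the pairs $(i,Y_i)$ is $e^{-w}$.

## 4 Necklaces

We now build graphs which imitate the locksmiths. Some care is needed, since a random walk can retrace its steps and the player can watch it and interrupt at any time.

Fix a word $w_0w_1\cdots w_{J-1}$ in the letters $1,\dots,k$, and two powers of 4, namely $q\ge64k^2$ and $\nu\ge1$. Token $i$ gets a *station* of *level* $j$ for each $j<J$ with $w_j=i$, and a *final* station of level $J$. Its stations are strung out from $t$ in order of increasing level, and it starts on the first of them.

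If station $v$ has level $j$ and is followed by $d$ more stations, put
$$T_v=q^j,\qquad c_v=q^d/\nu.$$
We require that
$$c_v^2T_v\ge q\quad\text{for every station }v,\tag{2}$$
which is automatic if $\nu=1$.

Join $v$ to the preceding station (or to $t$) by a *link* of conductance $c_v$. This consists of $2c_v$ parallel paths of length two if $c_v\ge1$, and of one path of length $1/c_v$ otherwise.

Also attach to $v$ a *bunker*, consisting of $\max(c_v,1)$ disjoint cliques, each with
$$D_v=\sqrt{T_v\min(c_v,1)}$$
vertices, all joined to $v$. By (2), $D_v$ is a positive integer. The bunker has $N_v=D_v\max(c_v,1)$ vertices, each of degree $D_v$, and
$$N_vD_v=c_vT_v,\qquad N_v\ge c_v\sqrt{T_v}.\tag{3}$$
The result is a simple graph made of $k$ *necklaces* which meet only at $t$.

The *stage* at $v$ is a walk from $v$, run until it reaches $t$ or the next station. In the latter case it *goes forward*. The resistance $R_v$ between $v$ and $t$ is a geometric sum, and lies between $1/c_v$ and $q/((q-1)c_v)\le 2/c_v$. If $v'$ is the next station, the stage goes forward with probability
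$$p_v=R_v/R_{v'}\le1/q.$$
By telescoping, the product of the first $m$ of these probabilities on a necklace is at least $q^{-m}/2$.

The numbers $c_vT_v$ are nondecreasing along a necklace. Let $A$ be the largest ratio of a partial sum of these numbers to its last term. Thus $A\le J+1$.

**Lemma 4.1.** *The necklace game has range $72Aq^J$, and $\mu\le48A(J+1)$.*

*Proof.* By (2) and (3), the bunker at $v$ and the links on either side of $v$ have at most $4c_vT_v$ edges each. The stage at $v$ is therefore confined to at most $12Ac_vT_v$ edges, and has expected length at most $48AT_v$.

Play the stages of levels $0,1,\dots,J-1$ in that order, and then any final stage. Level $j$ is reached with probability at most $q^{-j}$, which gives the bound on $\mu$.

A whole necklace has at most $12Aq^J/\nu$ edges, and each of its vertices is within resistance $3\nu$ of $t$. This gives the range. □

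An *itinerary* is a list of stations which takes an initial segment of each necklace in order, ends with the first final station listed, and changes necklace at most $s$ times. A station of level $j$ is *$b$-early* in an itinerary if at most $j-b$ stations precede it.

**Lemma 4.2.** *Let $b$ and $h$ be positive integers. If every itinerary has at least $h$ stations which are $b$-early, then $C_s\ge2^{-k-2}hq^b$.*

*Proof.* Sample all the stages independently in advance, and let each token follow its stages in order. Cut the stage at $v$ at its last visit to $v$. Call the first piece the *stay* and the second the *departure*. Since excursions from $v$ are independent and identically distributed, the two pieces are independent.

Let $\Pr^*$ be the law obtained by conditioning every non-final departure to go forward. This does not change the law of the stays.

Fix a strategy with at most $s$ switches. Let $\Delta_m$ be the set of stations whose departures have begun before move $m$. For a given set $\Delta$, consider the event that move $m$ is made, that $\Delta_m=\Delta$, and that all non-final departures in $\Delta$ go forward. This event is determined by the stays and the departures from $\Delta$. Its probability is therefore its $\Pr^*$-probability multiplied by $\prod p_v$, taken over non-final $v\in\Delta$.

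Since $\Delta_m$ meets each necklace in an initial segment, the expected cost of the strategy is at least
$$2^{-k}\,\mathrm E^*\Big[\sum_{\text{moves }m}q^{-|\Delta_m|}\Big].\tag{4}$$

Under $\Pr^*$ the game cannot end before a final departure begins. The order in which departures begin, up to that moment, is an itinerary. We will charge each of its early stations for time spent in its bunker.

The effective conductance from $v$ to the places where its stage ends is at most $2c_v$. So a token at $v$ departs before its next visit to the bunker with probability at most $2c_v/N_v$. By (3), this has two consequences:

- The stay at $v$ misses the bunker altogether with probability at most $2/\sqrt{T_v}$.
- Any move made from the bunker during this stay is the last such move with probability at most $(1/D_v)(2c_v/N_v)=2/T_v$.

The second bound holds conditionally on the part of the stay already played and on all the other sampled pieces.

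Let $v$ have level $j$. Let $X_v$ count the moves $m$ made from its bunker, during its stay, while $|\Delta_m|\le j-b$. Whether move $m$ is counted is determined by the information just mentioned. If $v$ is $b$-early and its stay visits the bunker, then the last bunker move of the stay is counted. Hence
$$\Pr{}^*[v\text{ is }b\text{-early}]\le2q^{-j/2}+2q^{-j}\,\mathrm E^*[X_v].$$

Only stations of positive level can be early, and over these the terms $2q^{-j/2}$ sum to at most $4k/\sqrt q\le1/2$. Therefore
$$\sum_v \mathrm E^*[X_v]/T_v\ge\tfrac12\big(h-\tfrac12\big)\ge h/4.$$
A move counted by $X_v$ contributes at least $q^b/T_v$ to the sum in (4), and no move is counted twice. □

## 5 The Exponent of the Multitoken Game

On a logarithmic scale, choosing a good plan turns out to be a problem about storage.

A *stream* of length $\Lambda$ consists of nondecreasing functions $x_1,\dots,x_k:[0,\Lambda]\to[0,\infty)$ with $\sum_ix_i(u)=u$. Think of $x_i(u)$ as the amount of color $i$ which has arrived by time $u$. At each moment one color is open, and all material of that color, whether stored or newly arrived, is shipped at once. The rest waits in a buffer.

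Formally, a *schedule with $r$ runs* consists of colors $i_1,\dots,i_r$ and ending times $0\le u_1\le\cdots\le u_r=\Lambda$. The amount shipped by the end of run $j$ is
$$S_j=\sum_{i=1}^kx_i\big(\max\{u_l:\ l\le j,\ i_l=i\}\big),$$
where an empty maximum is 0. The schedule *fits a buffer of size $B$* if $u_j-S_j\le B$ for all $j$. Since $u-x_i(u)$ is nondecreasing, the buffer does not overflow in the middle of a run either. In particular, a schedule which fits still does so when cut short.

Let $\Lambda_k(r)$ be the supremum of the lengths $\Lambda$ such that every stream of length $\Lambda$ has a schedule with $r$ runs which fits a buffer of size 1. This number is at least 1, and is finite by Lemma 7.1 below.

**Theorem 5.1.** *Fix $k\ge2$ and $s\ge0$, and put $\alpha(k,s)=1/\Lambda_k(s+1)$. Then*
$$H^{\alpha(k,s)-o(1)}\le\rho_{k,s}(H)\le(s+1)(1+\ln H)\,H^{\alpha(k,s)}$$
*as $H\to\infty$. The lower bound is attained by graph games.*

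*Proof.* We need a lemma for each direction. Say that a stream of length $\ln(H/\mu)$ *represents* a game of range $H$ if
$$\Pr[Y_i>\mu e^u]\le e^{-x_i(u)}\quad\text{for all }i\text{ and }u.$$

**Lemma 5.2.** *Every game of range $H$ is represented by a stream. If a representing stream has a schedule with $s+1$ runs which fits a buffer of size $B$, then $C_s\le(s+1)(1+\ln H)e^B\mu$.*

*Proof.* Lay the entries end to end along $[0,\infty)$, giving $(i,y)$ color $i$ and length equal to its weight. By Markov's inequality, $\Pr[Z>\mu e^u]\le e^{-u}$, so the entries with $y\le\mu e^u$ cover $[0,u]$. Those of color $i$ have total length $-\ln\Pr[Y_i>\mu e^u]$. The resulting stream therefore represents the game.

Given a schedule, use the plan whose $j$th instruction is to play token $i=i_j$ up to $\mu e^{u_j}$. In (1), the product is at most $e^{x_i(u_j)-S_j}$, and the expectation is at most
$$\mathrm E[\min(Y_i,\mu e^{u_j})]\le\mu+\mu\int_0^{u_j}e^{u-x_i(u)}\,du\le\mu(1+\ln H)e^{u_j-x_i(u_j)}.$$
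So each instruction costs at most $\mu(1+\ln H)e^B$. □

By scaling, any $B>\alpha(k,s)\ln H$ will do, and the upper bound follows.

**Lemma 5.3.** *Suppose a stream of length $\Lambda$ has no schedule with $s+1$ runs which fits a buffer of size 1. Let $J$ be an integer with $b=\lfloor J/\Lambda\rfloor-2k\ge1$. Then there is a word of length $J$, using each letter $i$ at most $Jx_i(\Lambda)/\Lambda+1$ times, for which every itinerary has a $b$-early station.*

*Proof.* Put $\eta=\Lambda/J$, and let $n_i(j)$ count the letters $i$ among $w_0,\dots,w_{j-1}$. Choose $w_j$ to be any $i$ with $\eta n_i(j)<x_i((j+1)\eta)$. Summing over $i$ shows that there is one. By induction,
$$n_i(j)\le x_i(j\eta)/\eta+1.$$

Suppose some itinerary has no $b$-early station. Turn each of its maximal single-necklace blocks into a run, and let $u_l$ be $\eta$ times the highest level in the first $l$ blocks. This is a schedule with at most $s+1$ runs.

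If the latest run of color $i$ ended at time $j\eta$, then at most $n_i(j)+1$ stations of that color have been listed. So the first $l$ blocks contain at most $S_l/\eta+2k$ stations. On the other hand, they contain more than $u_l/\eta-b$, because their highest station is not early. Thus $u_l-S_l<\eta(b+2k)\le1$, a contradiction. □

Now take any $\Lambda>\Lambda_k(s+1)$ and a large $J$. Build the necklaces for the word of Lemma 5.3, with $\nu=1$. As $q$ runs through the powers of 4, Lemmas 4.1 and 4.2 give games of range $O(q^J)$ with $C_s/\mu=\Omega(q^b)$. Since $b/J\to1/\Lambda$ as $J\to\infty$, Theorem 5.1 is proved. □

## 6 Switching Costs, Prophets and Snowplows

The usual way to discourage switching is to charge for it. Banks and Sundaram [1] showed that optimal index rules then need not exist. The work closest to ours is that of Li and Liu [12], who give constant-factor approximations for the game of [5] with switching costs. Their benchmark also pays for its switches. Ours is the unrestricted optimum, and our limit on switches must hold on every play.

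In other settings, Farias and Madan [6] obtain constant-factor guarantees for a class of reward-maximizing bandits in which a discarded arm may not be resumed. Dekel, Ding, Koren and Peres [4] trade switches against regret in adversarial learning. We know of no earlier determination of the tradeoff for hitting costs.

If tokens are never resumed, Lemma 3.1 makes a plan look like a stopping rule for the sequence of the $Y_i$, competing with a prophet who takes the minimum. For identically distributed bounded variables this comparison goes back to Hill and Kertz [8], and Livanos and Mehta [14] treat its minimization form. We must allow both different tokens and resumption. The idea that many different variables act like identical ones, once a few are set aside, appears in the work of Liu, Paes Leme, Pál, Schneider and Sivan [13]. The way we set them aside in Theorem 7.3, by passing to a vertex of a polytope, is familiar from scheduling [11].

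The buffer of Section 5 is a continuous version of the sorting buffer of Räcke, Sohler and Westermann [15]. They compare online and offline schedules, whereas we need the worst input for an offline schedule. Serving an evenly mixed stream in cyclic order corresponds to replacement selection, whose analysis by E. F. Moore's circling snowplow is described by Knuth [10]. The numbers in the next section are thus classical for the evenly mixed stream. What must be proved is that no other stream is worse, exactly in one range and asymptotically in another.

Finally, the randomly shifted geometric bounds of Section 8 are a standard device in search problems [9], and our necklaces descend from the lollipop graphs of Brightwell and Winkler [2].

## 7 Computing the Exponent

Write $\theta=1-1/k$. Let $V_k(r)$ be the expected number of rolls of a fair die with faces $0,1,\dots,k-1$ needed to reach a total of at least $r$. Then $V_k(r)=0$ for $r\le0$, and otherwise
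$$V_k(r)=1+\frac1k\sum_{l=r-k+1}^{r}V_k(l).$$
In particular, $V_k(r)=\theta^{-r}$ for $1\le r\le k$.

**Lemma 7.1.** *If the even stream $x_i(u)=u/k$ has a schedule with $r$ runs which fits a buffer of size 1, then its length is at most $V_k(r)$. Hence $\Lambda_k(r)\le V_k(r)$.*

*Proof.* Different colors were last served in different runs, so
$$u_j\le1+S_j\le1+\frac1k\sum_{l=j-k+1}^ju_l,$$
with $u_l=0$ for $l\le0$. Induction gives $u_j\le V_k(j)$. □

**Theorem 7.2.** *If $s\le2k/5$, then $\alpha(k,s)=(1-1/k)^{s+1}$.*

*Proof.* The hypothesis implies
$$\theta^{-s}+s/k\le2.\tag{5}$$
Indeed, for $k\ge5$ we have $\theta^{-s}\le\theta^{-2k/5}\le(5/4)^2$, and the cases $k\le4$ are checked directly.

By Lemma 7.1, it suffices to find a schedule for an arbitrary stream of length $\theta^{-(s+1)}$. Extend the stream evenly to $[0,\infty)$. Each function $u-x_i(u)$ is then continuous, nondecreasing and unbounded.

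Given distinct colors $i_1,i_2,\dots$, put $u_0=1$ and let $u_l$ be the least solution of
$$u_l-x_{i_l}(u_l)=u_{l-1}.$$
Then $S_l=u_l-1$, so these runs fit a buffer of size 1.

For $l=0,\dots,s+1$, we construct a *random* sequence of $l$ distinct colors such that

- (a) $\mathrm E[u_l]\ge\theta^{-l}$;
- (b) each color appears with probability at most $\theta^{-l}-1$.

The case $l=0$ is trivial, and the case $l=s+1$ proves the theorem.

Suppose we have such a sequence for some $l\le s$. We first append an unused color $I$ whose overall distribution is uniform. By the weighted form of Hall's theorem, this is possible provided every nonempty set $F$ of colors is entirely used with probability at most $1-|F|/k$. For $|F|>l$ that probability is zero. For $|F|\le l$, it is at most $\theta^{-l}-1\le1-l/k$, by (b) and (5).

Next we discard the worst fraction $1/k$ of the outcomes. That is, splitting ties at random, we choose a number $v$ and an event $G$ of probability $\theta$ such that $u_{l+1}\ge v$ on $G$ and $u_{l+1}\le v$ off $G$. By monotonicity,
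$$u_l=u_{l+1}-x_I(u_{l+1})\le\begin{cases}u_{l+1}-x_I(v)&\text{on }G,\\ v-x_I(v)&\text{off }G.\end{cases}$$
Since $I$ is uniform, $\mathrm E[x_I(v)]=v/k$. Hence
$$\theta^{-l}\le\mathrm E[u_l]\le\mathrm E[u_{l+1};G]+v/k-v/k=\theta\,\mathrm E[u_{l+1}\mid G].$$
Conditioning on $G$ therefore gives (a) for $l+1$. It also gives (b), because each color now appears with probability at most $(\theta^{-l}-1+1/k)/\theta=\theta^{-l-1}-1$. □

Recall that $U(\beta)$ is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $\beta$. This renewal function is continuous and equals $e^\beta$ on $[0,1]$. Also $U(2)=e^2-e$, and $U(\beta)\sim2\beta$ as $\beta\to\infty$.

**Theorem 7.3.** *If $k\to\infty$ and $s/k\to\beta\in(0,\infty)$, then $\alpha(k,s)\to1/U(\beta)$.*

*Proof.* Realize the die rolls as $\lfloor k\xi\rfloor$, with $\xi$ uniform on $[0,1]$. The number of rolls needed converges almost surely and has uniformly exponential tails. So $V_k(s+1)\to U(\beta)$, and Lemma 7.1 gives $\limsup\Lambda_k(s+1)\le U(\beta)$.

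For the other direction, fix positive integers $M$ and $P$ with $M/P<\beta$. Put $t_j=0$ for $j\le0$, and
$$t_j=1+\frac1P\sum_{l=j-P}^{j-1}t_l\qquad(j\ge1).$$
This is the expected number of rolls of a die with faces $1,\dots,P$ needed to reach $j$. As above, $t_M\to U(\beta)$ when $P\to\infty$ and $M/P\to\beta$. It is therefore enough to schedule any stream of length $t_M$ when $k$ is large.

We share the colors among $P$ groups, indexed modulo $P$. Consider nonnegative arrays $(z_{i,p})$ satisfying
$$\sum_pz_{i,p}=1,\qquad\sum_iz_{i,p}=\frac kP,\qquad\sum_iz_{i,j}\,x_i(t_j)=\frac{t_j}P$$
for all colors $i$, all groups $p$, and $1\le j\le M$. The constant array $1/P$ is a solution.

Take a vertex of this polytope. It has at most $k+P+M$ positive coordinates, so at most $P+M$ colors are divided between groups. Each group $\{i:z_{i,p}>0\}$ thus has at most $k/P+P+M$ members.

For $j=1,\dots,M$, give every color of group $j$ a run ending at time $t_j$. Before the $j$th batch, the amount of color $i$ already shipped is at least $\sum_lz_{i,l}\,x_i(t_l)$, summed over $\max(1,j-P)\le l<j$. This is because the coefficients total at most 1, and color $i$ was served at every $t_l$ with a positive coefficient.

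Summing over $i$, at least $t_j-1$ has been shipped before batch $j$, so the schedule fits. It has at most $M(k/P+P+M)$ runs, which is less than $s+1$ for large $k$. □

## 8 Two Tokens

For two tokens we can dispense with the logarithmic factor in Theorem 5.1, and let $s$ grow with $H$.

**Theorem 8.1.** *Consider a two-token game of range $H\ge3$, and put $\lambda=(\ln H)/(s+2)$. Then*
$$\frac{C_s}\mu\le1+\frac{2e^{\lambda+3}}{\min(\lambda+3,\,s+2)}.$$
*If $\lambda\le1/16$ and $s\le H$, then also $C_s/\mu\le1+768\lambda^2$.*

*Proof.* Put $Q=e^{\lambda+3}$ and $\ell=\min(\lambda+3,s+2)$. For $0<\xi\le\ell$, let $a_j=Q^je^{-\xi}$. Alternate between the tokens, playing up to $a_1,a_2,\dots,a_s$ and finally to the end.

Suppose the game ends during instruction $j$ and $Y_W\ne Z$. Then $Z>a_{j-1}$; for $j=1$ this holds because $a_0<1$. So if token $i$ is the one played last, the cost is at most
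$$\mu+Q\sum_{j=0}^{s-1}a_j\Pr[Z>a_j]+\mathrm E[Y_i;\,Z>a_s].\tag{6}$$

As $\xi$ varies, the $a_j$ sweep out disjoint intervals. The average of the sum over $\xi$ is therefore at most $\ell^{-1}\int_0^\infty\Pr[Z>a]\,da=\mu/\ell$. Fix a $\xi$ for which the sum is no larger than this.

We are still free to choose $i$. By independence, and since $Y_1Y_2\le HZ$,
$$\mathrm E[Y_1;Z>a_s]\;\mathrm E[Y_2;Z>a_s]=\mathrm E[Y_1Y_2;Z>a_s]\,\Pr[Z>a_s]\le H\mu^2/a_s.$$
Now $Q^{s+2}\ge He^{3\ell}\ge H\ell^2e^\ell$, so $H/a_s\le Q^2/\ell^2$. For one choice of $i$, the last term of (6) is thus at most $\mu Q/\ell$. This proves the first bound.

For the second, put $\delta=16\lambda$. The hypotheses give $1/H\le\delta\le1$ and $s\ge6$. Cut the list of entries greedily into *cells*. Each cell is made as long as possible, subject to having total weight at most $\delta$ and values within a factor $e^\delta$ of one another. A single entry is always allowed as a cell.

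Take the cells in order. In each, play both tokens up to their largest values in the cell, beginning with the token used last and skipping a token with no entry there. After the first cell which brings the total weight above $3\ln H$, stay with the current token to the end.

Two consecutive cells together have weight more than $\delta$ or span a factor more than $e^\delta$. So we use at most $8(\ln H)/\delta+2\le s$ cells, and each requires at most one switch.

The closing phase is reached with probability at most $H^{-3}$, and contributes at most $H^{-2}\le\delta^2\mu$ to $\mathrm E[Y_W]$. Before that phase, $Y_W=Z$ unless $(1,Y_1)$ and $(2,Y_2)$ lie in the same cell.

Consider a cell with more than one entry and least value $y$. Suppose it is reached with probability $p$, and that it then contains $(i,Y_i)$ with conditional probability $\pi_i\le\delta$. It contributes at most $p\pi_1\pi_2(e^\delta-1)y$ to $\mathrm E[Y_W-Z]$, and at least $p\pi_1y$ to $\mathrm E[Z]$. The total excess cost is therefore at most
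$$\delta(e^\delta-1)\mu+\delta^2\mu\le3\delta^2\mu.\qquad□$$

## 9 Switches and Graphs

With $H=n^3$, both bounds of Theorem 8.1 are attained, up to constants, by simple random walk on $n$ vertices. We write $\asymp$ for equality up to absolute constant factors.

**Theorem 9.1.** *Let $n$ be sufficiently large, let $0\le s\le\sqrt n$, and put $\lambda=3(\ln n)/(s+2)$. Then*
$$g_{2,s}(n)-1\asymp\begin{cases}\lambda^2&\text{if }\lambda\le1,\\[2pt] \dfrac{n^{3/(s+2)}}{\min(\lambda,\,s+2)}&\text{if }\lambda\ge1.\end{cases}$$

Together with Theorem 8.1, this gives $\alpha(2,s)=1/(s+2)$. In particular $\alpha(2,1)=1/3$, so Theorem 7.2 does need a restriction on $s$.

Theorem 9.1 needs one too. An optimal player need switch only when the moving token's grade exceeds that of the idle one. Each switch then raises the grade of the idle token, so $n$ switches always suffice.

The upper bounds follow from Theorem 8.1. The lower bounds occupy the next two subsections.

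### 9.1 The Path

Put both tokens on vertex 1 of the path $0,1,\dots,N$, where $N=n-1$ and the target is 0. Let $m_r=2r$ for $r<N$ and $m_N=N$, and define
$$F(a,b)=\sum_{r=1}^Nm_r\min(1,a/r)\min(1,b/r).$$
This function is symmetric, and vanishes when either token is at 0.

If the token at $b$ moves while the other rests at $a$, the expected change in $F$ is $-\min(1,a/b)$, since only the term $r=b$ contributes. So a strategy has expected cost $F(1,1)+X$, where $X$ is the expected sum of $(1-a/b)_+$ over its moves. Always moving the nearer token gives $X=0$. Hence
$$\mu=F(1,1)\le4\ln N.$$

Suppose $\lambda\le1$, and put $\delta=(\ln N)/(8(s+2))$. Then $\delta\le1$, and $2/\delta\le\sqrt N$ for large $n$. With $a$ still denoting the idle token's position and $b$ the moving token's, let
$$\bar a=\max(a,2/\delta),\qquad\Psi(a,b)=\frac{ab}\delta\int_{1+\delta}^{1+2\delta}\ln\max(\bar a,\,b/z)\,dz.$$
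Writing $L=\ln\max(a,b,2/\delta)$, we have
$$ab(L-2\delta)\le\Psi(a,b)\le abL.\tag{7}$$

Follow a strategy with at most $s$ switches until some token first reaches 0 or $N$. The product $ab$ is a bounded martingale with mean 1. By (7), $\Psi$ starts at $\ln(2/\delta)\le\frac12\ln N$ and ends with expectation at least $\ln N-2\delta$.

A switch exchanges $a$ and $b$, and by (7) raises $\Psi$ by at most $2\delta ab$. By optional stopping, the switches together account for an expected rise of at most $2\delta s$.

It remains to consider the moves. For fixed $z$, the function $b\mapsto ab\ln\max(\bar a,b/z)$ is linear up to $z\bar a$. There its slope jumps by $a$, and afterward its second derivative is $a/b\le1$. Averaging over $z$, we find that $\partial_b^2\Psi\le2/\delta$, and that $\partial_b^2\Psi=0$ for $b<(1+\delta)\bar a$.

So a move raises $\Psi$ by at most $1/\delta$ in expectation, and not at all unless $b+1>(1+\delta)\bar a$. In that case $b>(1+\delta/2)a$, and hence $1-a/b\ge\delta/3$. The moves therefore account for at most $3X/\delta^2$, and
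$$\tfrac12\ln N\le2\delta(s+1)+3X/\delta^2.$$
It follows that $X\ge\delta^2(\ln N)/12$, so that
$$C_s/\mu-1\ge\delta^2/48.$$

This proves Theorem 9.1 for $\lambda\le1$. Since $C_s$ is nonincreasing in $s$, it also covers $1\le\lambda\le\lambda_0$ for any absolute constant $\lambda_0$.

### 9.2 Two Necklaces

Now let $\lambda$ be large, and suppose first that $s\ge1$. Take the alternating word $1212\cdots$, of length $J\ge s+2$.

We claim that every itinerary has at least $(J-s-1)/2$ stations which are 1-early. Follow the itinerary through its $M$ non-final stations. Let $z$ be the number listed so far from the first necklace minus the number from the second. A station of the first necklace is early exactly when $z\ge1$ just before it is listed, and one of the second exactly when $z\le0$.

Thus the early stations are those which move $z$ away from the set $\{0,1\}$. Every other station either moves $z$ toward this set or moves it between 0 and 1, and the latter happens at most once in each of the at most $s+1$ blocks. If $E$ of the $M$ stations are early and $z$ ends at distance $f$ from $\{0,1\}$, then
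$$M\le E+(E-f)+s+1.$$

If $M=J$, the claim follows. If $M<J$, the final station is early as well. Moreover, the missing $J-M$ stations all lie on one necklace, and listing them would return $z$ to $\{0,1\}$. So $f\ge J-M-1$, whence $2(E+1)\ge J-s$, and again the claim holds.

For this word, $c_vT_v$ grows by a factor $q$ from each station to the next, except possibly at a final station. Hence $A\le3$, and whenever (2) holds, Lemmas 4.1 and 4.2 give
$$\frac{C_s}\mu=\Omega\Big(q\,\frac{J-s-1}{J+1}\Big)\tag{8}$$
with an absolute constant.

We now choose $\nu$ to make the graph small. Put $n_0=q^{J/3}$, and let $\nu$ be the power of 4 in $(n_0/4,n_0]$. A station of level $j$ with $d$ successors has $2d+j\in\{J,J+1\}$, so
$$n_0\le c_v^2T_v\le16qn_0.$$
As $J\ge3$, this gives (2).

Stations with $c_v<1$ have links of length at most $\nu$ and bunkers of size $\sqrt{c_vT_v}\le2n_0$. Both sizes decrease geometrically toward $t$, with at most one repetition, so these stations account for $O(n_0)$ vertices.

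Each other station accounts for $O(c_v\sqrt{T_v})=O(\sqrt{qn_0})$ vertices. There are $J+2$ stations in all, and
$$(J+2)\sqrt{qn_0}=(J+2)q^{(3-J)/6}n_0=O(n_0).$$
So the graph has $O(q^{J/3})$ vertices. With $n$ vertices available, we may take $q=\Omega(n^{3/J})$, again with an absolute constant.

Finally, set $J=s+2+\lfloor(s+2)/\lambda\rfloor$. Then $n^{3/J}\ge e^{\lambda-1}$, so $q\ge256$ when $\lambda_0$ is large enough. Also
$$\frac{J-s-1}{J+1}\ge\frac1{3\min(\lambda,\,s+2)},$$
and (8) is the required bound.

For $s=0$ we use a different graph. Join a vertex $v$ to $t$ by $2K$ paths of length two. Join $v$ also, by a path of length $K^2$, to a clique on $K^2$ vertices. Start both tokens at $v$.

The resistance from $v$ to $t$ is $1/K$, so a walk from $v$ visits each clique vertex $x$ an expected $\deg(x)/K$ times before hitting $t$. Hence $C_0=\Omega(K^3)$.

A player who may switch can proceed as follows.

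1. Move the first token until it reaches $t$ or steps onto the long path. This takes expected time $O(1)$ and fails with probability $1/(K+1)$.
2. Move the second token until it reaches $t$ or the clique. This takes expected time $O(K)$ and fails with probability at most $K^{-3}$.
3. Finish with the first token, in expected time $O(K^4)$.

Thus $\mu=O(1)$. Taking $K\asymp\sqrt n$ gives a ratio of order $n^{3/2}$, and completes the proof of Theorem 9.1. □

### 9.3 Many Tokens

One might now guess that the exponent for $n$-vertex graphs is always $3\alpha(k,s)$. With many tokens, however, a graph behaves as though its range were only $n^2$.

**Theorem 9.2.** *Fix $\beta>0$ and $\varepsilon>0$. If $k$ is sufficiently large and $s=\lfloor\beta k\rfloor$, then for all sufficiently large $n$,*
$$n^{2/U(\beta)-\varepsilon}\le g_{k,s}(n)\le n^{2/U(\beta)+\varepsilon}.$$

*Proof.* For the lower bound, apply Lemma 5.3 to an even stream of length $\Lambda>V_k(s+1)$, and take $\nu=1$. Each letter occurs at most $J/k+1$ times, so the necklaces have $O(q^{J/2+J/k+1})$ vertices, while $C_s/\mu=\Omega(q^b)$. Letting first $q$ and then $J$ grow, and letting $\Lambda$ decrease, we obtain
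$$\liminf_{n\to\infty}\frac{\ln g_{k,s}(n)}{\ln n}\ge\frac2{(1+2/k)V_k(s+1)}.$$
The right side tends to $2/U(\beta)$ as $k\to\infty$.

For the upper bound, take $H=n^3$, and let token 1 be one which starts closest to $t$. Its distance from $t$ is at most $\mu$, so its hitting time $\mathrm E[Y_1]$ is at most $n^2\mu$. Therefore
$$\Pr[Y_1>\mu e^u]\le e^{-(u-2\ln n)}.$$

Follow a stream representing the game until the colors other than 1 total $2\ln n$, if they ever do, and use only color 1 from then on. By the last inequality, the new stream still represents the game. Its length is at most $3\ln n$.

Delete color 1 and close up the gaps. Choose $\beta'<\beta$ close enough to $\beta$. By Theorem 7.3, when $k$ is large the remaining stream has a schedule with at most $\beta'k$ runs which fits a buffer of size $(2/U(\beta)+\varepsilon/3)\ln n$.

Now restore color 1, giving it additional buffer space $(\varepsilon/3)\ln n$. Whenever that space fills, interrupt the current run, ship color 1, and resume. This adds at most $18/\varepsilon$ runs, so for large $k$ there are still at most $s+1$. Lemma 5.2 finishes the proof. □
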